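# Tight Bounds for Replicable Heavy Hitters, with Lower Bounds for Online Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem, Bateni, Esfandiari, Goudarzi and Hajiaghayi gave a replicable algorithm that finds one $\nu$-heavy hitter from a number of samples nearly linear in $1/\nu$, and used it in a lower bound for replicable pricing. We determine how far its sample complexity can be improved. On domains of size at least $2/\nu$, with thresholds at most $1/2$ and error probabilities at most $1/100$, we find the sample complexity of $\rho$-replicably listing $k$ heavy hitters up to an absolute constant, for every $k$. At constant gap and confidence, one heavy hitter takes $\Theta(\log^2(1/\nu)/(\nu\rho^2))$ samples. The full list takes $\Theta(1/(\nu^2\rho^2))$, where earlier bounds were cubic in $1/\nu$. For fixed $k$, gap and confidence, we also find the exact leading constant as $\rho\to0$ and then $\nu\to0$. The same lower bound method shows that, on suitable ground sets $\mathcal X$, a replicable $\alpha$-competitive price for at least $8/\alpha$ i.i.d. buyers needs $\Omega(\alpha\log^*|\mathcal X|/\rho^2)$ samples per buyer.

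## 1 Introduction

A decision computed from data is easy to audit if a second party, using its own data, reaches the same decision. Impagliazzo, Lei, Pitassi and Sorrell [ILPS22] made this requirement precise. An algorithm $\mathcal A$ is *$\rho$-replicable* if, for every input distribution,
$$\Pr_{S,S',r}[\mathcal A(S;r)\ne\mathcal A(S';r)]\le\rho,$$
where $S,S'$ are independent samples and the seed $r$ is shared.

One of the first tasks studied in this model was finding *heavy hitters*. An element is $\nu$-heavy if its probability is at least $\nu$. Given thresholds $\nu<\mu=\gamma\nu$, the classical problem asks for a list of $\nu$-heavy elements that includes every $\mu$-heavy element. For constant $\gamma$, the dependence on $1/\nu$ was quartic in [ILPS22] and later became cubic [EKM⁺23, HIK⁺24].

In their work on replicable pricing, Banihashem et al. [BBE⁺25] observed that a *single* heavy hitter is much cheaper. For $\gamma\ge4$ and failure probability $\beta$, they find one with
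$$O\big(\nu^{-1}\rho^{-2}\log^3(1/\nu)\log(1/(\rho\beta))\big)$$
samples, and they compare this with the non-replicable lower bound $\Omega(1/\nu)$. This algorithm is a step in their proof that an $\alpha$-competitive price needs $\tilde\Omega(\alpha\log^*|\mathcal X|)$ samples when $\alpha=\Omega((\log^*|\mathcal X|)^{-0.99})$.

Their results raise three questions. Which of the logarithms are necessary? How does the cost grow from one heavy hitter to all of them? Is the restriction on $\alpha$ needed? For the first two, we use the following common generalization.

**Definition 1.** Let $k\in\{1,2,\dots,\infty\}$. A set $L$ with $|L|\le k$ is *correct* if all its elements are $\nu$-heavy, and either $|L|=k$ or $L$ contains every $\mu$-heavy element. Let $n^*$ be the least sample size of a $\rho$-replicable algorithm that outputs a correct set with probability at least $1-\beta$, for every distribution on a given finite domain $\mathcal X$.

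The case $k=1$ is the problem of [BBE⁺25], with $\emptyset$ in place of their output `Null`. The case $k=\infty$ is the classical problem. We count worst-case samples and make no claims about running time.

### 1.1 Our contribution

Throughout, write
$$\Delta=\sqrt\mu-\sqrt\nu,\qquad \bar k=\min\{k,1/\mu\},\qquad K=\bar k\,\ln^2\frac{e}{\bar k\mu}.$$

**Theorem 1.** *Let $0<\nu<\mu\le1/2$, let $0<\rho,\beta\le1/100$, and let $|\mathcal X|\ge2/\nu$. For every $k$,*
$$n^*=\Theta\left(\frac1{\Delta^2}\Big(\frac K{\rho^2}+\ln\frac1\beta\Big)\right),$$
*with absolute implied constants.*

For $k=1$ and $\gamma=4$, this is
$$\Theta\big(\nu^{-1}(\rho^{-2}\log^2(1/\nu)+\log(1/\beta))\big).$$
So exactly one of the three factors $\log(1/\nu)$ in [BBE⁺25] can be removed. For $k=\infty$, it is
$$\Theta\big((\rho^{-2}+\mu\log(1/\beta))/(\mu-\nu)^2\big).$$
This saves a factor $1/\nu$ over the bound $\tilde O(1/(\nu(\mu-\nu)^2\rho^2))$ of [EKM⁺23, HIK⁺24] and rules out any further saving. An additive dependence on $\log(1/\beta)$ for the list problem was obtained earlier in [BBE⁺26].

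The closest earlier lower bounds concern choosing an approximately best one among $m$ options. For hypothesis classes and accuracy $\varepsilon$, Hopkins et al. [HLYY25] prove $\tilde\Omega(\log^2m/(\varepsilon^2\rho^2))$, extending [BGH⁺23]. For independent Bernoulli coordinates, the preprint [arX27] proves $\Omega(\log^2m/\varepsilon^2)$ at constant $\rho$, and it also studies selecting several coordinates. In those models a sample gives information about every option. In ours a sample is one element, and the bound is tight in all parameters jointly.

Our lower bound gives the square roots of the probabilities an exponential prior. A correct list consists of unusually large coordinates, so lowering them slightly increases the prior density. If the output rarely changed under this move, the disjoint regions assigned to different outputs would all expand, which is impossible. Hence much of the prior lies near the boundaries of these regions, where two runs disagree.

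A finer study of these boundaries gives the leading constant.

**Theorem 2.** *Fix a finite $k$, a gap $\gamma>1$ and $\beta\in(0,1)$. For each $\nu$, let $\mu=\gamma\nu$ and fix a finite domain of size at least $2/\nu$. As $\nu\to0$, both $\liminf_{\rho\to0}\rho^2n^*$ and $\limsup_{\rho\to0}\rho^2n^*$ equal*
$$(1+o(1))\,\frac{(1-\beta)^2\,k\,\ln^2(1/\nu)}{2\pi(\sqrt\gamma-1)^2\,\nu}.$$

Finally, we apply the shifting argument directly to pricing and delegation, with no heavy hitter subroutine. The models are recalled in Section 2.

**Theorem 3.** *Let $0<\rho,\beta\le1/100$, and let $M$ exceed an absolute constant. In each case below there is a ground set of size $M$, depending on the parameters, on which every $\rho$-replicable algorithm with failure probability $\beta$ has the stated sample complexity.*

1. *A $(1/2-\varepsilon)$-competitive price for $N\ge2$ independent buyers, with $0<\varepsilon\le1/16$, needs $\Omega\big(\rho^{-2}(\varepsilon^{-1}\log^*M+\varepsilon^{-2})\big)$.*
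2. *An $\alpha$-competitive price for $N\ge8/\alpha$ i.i.d. buyers, with $0<\alpha\le1/2$, needs $\Omega(\alpha\rho^{-2}\log^*M)$.*
3. *An $\alpha$-competitive delegation threshold for $N\ge4\ln(4/\alpha)$ draws, with $0<\alpha\le1/2$, needs $\Omega(\rho^{-2}\log^*M/\ln(4/\alpha))$.*

Part 2 removes both the restriction on $\alpha$ and the logarithmic loss from [BBE⁺25, Theorem 3]. It also adds the factor $\rho^{-2}$, which matches the exponent in the median routine behind their algorithms. They show that i.i.d. pricing becomes cheaper in proportion to $\alpha$, and Part 3 shows that delegation admits no comparable saving. We do not prove matching upper bounds for Theorem 3.

**Map of the paper.** Section 2 collects definitions and standard tools. Sections 3 and 4 prove the two halves of Theorem 1. Sections 5 and 6 prove Theorems 2 and 3. Appendix A records the origins of the techniques.

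## 2 Preliminaries

**Notation.** Let $[t]_a^b$ denote $t$ clipped to the interval $[a,b]$. For a fixed seed and input distribution, $h_y$ is the probability of output $y$. Two runs with this seed disagree with probability $\sum_yh_y(1-h_y)$. This is at least $2h_y(1-h_y)$ for each $y$.

**Pricing and delegation.** We follow [BBE⁺25]. Independent values $X_1,\dots,X_N$ from a known finite ground set in $\mathbb R_{\ge0}$ arrive in order. A pair $(\tau,\kappa)$ makes values above $\tau$ acceptable, and one coin of bias $\kappa$ settles ties at $\tau$. In pricing, the first acceptable value is taken. In delegation, the values are i.i.d., and an agent takes the acceptable one that it likes best. The pair is *$\alpha$-competitive* if the expected value taken is at least $\alpha\,\mathbb E\max_iX_i$. Sample complexity $n$ means $n$ samples per buyer, or $nN$ samples in total for delegation.

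**Standard facts.** The affinity of two distributions is
$$\operatorname{Aff}(p,q)=\sum_x\sqrt{p_xq_x}=1-\tfrac12\|\sqrt p-\sqrt q\|_2^2.$$
It is multiplicative over products, and $\mathrm{TV}^2\le1-\operatorname{Aff}^2$. Hence
$$\mathrm{TV}(p^n,q^n)\le\sqrt n\,\|\sqrt p-\sqrt q\|_2,\qquad 1-\mathrm{TV}(p^n,q^n)\ge\tfrac12\operatorname{Aff}(p,q)^{2n}.\tag{1}$$

For $Y\sim\mathrm{Poisson}(\lambda)$, the Chernoff bound shows that each of the events $\sqrt Y\ge\sqrt\lambda+t$ and $\sqrt Y\le\sqrt\lambda-t$ has probability at most $e^{-t^2}$. The Poisson Poincaré inequality states that
$$\operatorname{Var}g(Y)\le\lambda\,\mathbb E(g(Y+1)-g(Y))^2=\mathbb E\big[Y(g(Y)-g(Y-1))^2\big].\tag{2}$$

We also use the $L^1$ central limit theorem [CGS11, Chapter 4]. Let $\xi_1,\dots,\xi_n$ be i.i.d. with mean zero, variance $\sigma^2$ and $|\xi_i|\le B$. Then there is a coupling with a standard normal $Z$ such that
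$$\mathbb E\Big|\sum_i\xi_i-\sigma\sqrt n\,Z\Big|=O(B).\tag{3}$$

**Correlated sampling.** Give each possible output $y$ a shared independent variable $E_y\sim\mathrm{Exp}(1)$. To sample from a law $P$ on a finite set, output the minimizer of $E_y/P(y)$. This coupling is standard; see [MJ18].

**Lemma 2.** *The outputs for $P$ and $Q$ differ with probability at most*
$$\sum_{\{y,z\}}|P(y)Q(z)-P(z)Q(y)|\le2\,\mathrm{TV}(P,Q).$$

*Proof.* If $P(y),Q(y)>0$, both outputs equal $y$ with probability $1/b$, where
$$b=\sum_z\max\{P(z)/P(y),\,Q(z)/Q(y)\}\ge1/Q(y).$$
So the first output is $y$ and the second is not with probability
$$P(y)\,\frac{b-1/P(y)}b\le\sum_z\big(P(y)Q(z)-P(z)Q(y)\big)_+.$$
The same upper bound holds when $P(y)Q(y)=0$. Summing over $y$ gives the first claim. The second follows from
$$|P(y)Q(z)-P(z)Q(y)|\le P(y)|Q(z)-P(z)|+P(z)|P(y)-Q(y)|.\qquad\square$$

## 3 Replicable Heavy Hitters Upper Bound

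### 3.1 Algorithm

Let $n=\lceil C\Delta^{-2}(K\rho^{-2}+\ln(1/\beta))\rceil$ for a large constant $C$. Set
$$u_0=\sqrt n\,(\sqrt\nu+\Delta/3),\qquad w=\sqrt n\,\Delta/3,\qquad c=\sqrt{\bar k\mu},\qquad s=\frac{\ln(1+\pi/(2c))}w.$$
Assign to a count $j$ the angle
$$\vartheta(j)=c\left(\exp\big(s\,[\sqrt j-u_0]_0^w\big)-1\right).$$
The angle is $0$ when $\sqrt j\le u_0$ and is $\pi/2$ when $\sqrt j\ge u_0+w$.

1. Draw $n'\sim\mathrm{Poisson}(n)$ from the seed. If $n'>2n$, output $\emptyset$. Otherwise take $n'$ samples, and let $Y_x$ be the count of $x$.
2. Let $P_Y$ be the law of the list produced by the following scan. Visit $\mathcal X$ in a fixed order, accept each $x$ independently with probability $\sin^2\vartheta(Y_x)$, and stop after $k$ acceptances.
3. Sample the whole list from $P_Y$ by correlated sampling.

### 3.2 Analysis

The event $n'>2n$ is shared by both runs, so it causes no disagreement. Its probability is at most $e^{-n/3}\le\beta/2$. We therefore analyze the algorithm without this cutoff. For an input distribution $p$, the counts $Y_x\sim\mathrm{Poisson}(np_x)$ are then independent.

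**Lemma 3.** *If $Y''$ is an independent copy of $Y$, then*
$$\mathbb E[1-\operatorname{Aff}(P_Y,P_{Y''})]\le\frac{567K}{n\Delta^2}.$$

*Proof.* Let $e_x$ be the probability, over both the counts and the scan, that the scan reaches $x$. Coins with biases $\sin^2\vartheta$ and $\sin^2\vartheta''$ have affinity $\cos(\vartheta-\vartheta'')$. So revealing the decision on $x$ reduces the affinity of the two scans by
$$\big(1-\cos(\vartheta(Y_x)-\vartheta(Y''_x))\big)\sum_H\sqrt{P_Y(H)P_{Y''}(H)},$$
where $H$ ranges over the histories that reach $x$.

The two factors are independent, because the second involves only earlier counts. The first has expectation at most $\operatorname{Var}\vartheta(Y_x)$, since $1-\cos t\le t^2/2$. The second has expectation at most $e_x$, since $\sqrt{ab}\le(a+b)/2$. Therefore
$$\mathbb E[1-\operatorname{Aff}(P_Y,P_{Y''})]\le\sum_xe_x\operatorname{Var}\vartheta(Y_x).\tag{4}$$

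The increment $\vartheta(j)-\vartheta(j-1)$ vanishes unless $j>u_0^2$. It is always at most $s(\vartheta(j)+c)/\sqrt j$. By (2) and the inequality $2\vartheta^2\le5\sin^2\vartheta$ on $[0,\pi/2]$,
$$\operatorname{Var}\vartheta(Y_x)\le s^2\big(5\,\mathbb E\sin^2\vartheta(Y_x)+2c^2\Pr[Y_x>u_0^2]\big).$$

Markov's inequality gives $\sum_x\Pr[Y_x>u_0^2]\le n/u_0^2\le9/\mu$. The sum $\sum_xe_x\,\mathbb E\sin^2\vartheta(Y_x)$ is the expected length of the list, so it is at most $\min\{k,9/\mu\}\le9\bar k$. Thus (4) is at most $63\bar ks^2$. Finally, $c\le1$ gives $\ln(1+\pi/(2c))\le\ln(e/(\bar k\mu))$. $\square$

*Proof of the upper bound in Theorem 1.*

**Replicability.** The count vectors $Y,Y'$ of two runs share their total, but each has the Poisson product law. Take a copy $Y''$ independent of both. By Lemma 2, the triangle inequality and Lemma 3, the disagreement probability is at most
$$4\,\mathbb E\,\mathrm{TV}(P_Y,P_{Y''})\le4\sqrt{1134K/(n\Delta^2)}\le\rho.$$

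**Correctness.** Put $\nu'=(\sqrt\nu+\Delta/6)^2\ge\mu/36$. Greedily merge the elements of probability below $\nu$ into groups of mass at most $\nu'$. This leaves at most $2/\nu'+1\le73/\mu$ groups. A group's total count exceeds $u_0^2$ with probability at most $e^{-n\Delta^2/36}$.

Each of the at most $1/\mu$ elements that are $\mu$-heavy has $\sqrt{Y_x}<u_0+w$ with probability at most $e^{-n\Delta^2/9}$. If none of these events occurs, every list in the support of $P_Y$ is correct.

The function $t\ln(e/(t\mu))$ increases on $[1,1/\mu]$, so $K\ge\ln(e/\mu)$. The total probability of the events above is therefore at most $(74/\mu)e^{-n\Delta^2/36}\le\beta/2$. $\square$

## 4 Replicable Heavy Hitters Lower Bound

We begin with two general lemmas, in which $P_\theta$ denotes the law of the entire sample. Call the family *$\Lambda$-Lipschitz* if $\mathrm{TV}(P_\theta,P_{\theta'})\le\Lambda\|\theta-\theta'\|_2$. The first lemma is the coin argument of [ILPS22].

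**Lemma 4.** *Let $(P_t)_{t\in[0,1]}$ be $\Lambda$-Lipschitz. Suppose the output of a $\rho$-replicable algorithm lies in a set $O$ with probability at most $1/20$ under $P_0$ and at least $19/20$ under $P_1$. Then $\Lambda\ge1/(9\rho)$.*

*Proof.* For a fixed seed, let $h(t)$ be the probability of $O$ under $P_t$. By Markov's inequality, at least $3/5$ of the seeds have $h(0)<1/4$ and $h(1)>3/4$. For such a seed, $h(t)\in[1/4,3/4]$ on a set of measure at least $1/(2\Lambda)$. On that set, two runs disagree with probability at least $3/8$. Averaging over seeds and $t$ gives $\rho\ge9/(80\Lambda)$. $\square$

**Lemma 5 (Shifting).** *Let $(P_\theta)_{\theta\in\mathbb R^m}$ be $\Lambda$-Lipschitz, and let $\Pi$ be a probability density on $\mathbb R^m$. Suppose each of finitely many outputs $y$ has a measurable set $V_y$ and a vector $v_y$ with $\|v_y\|_2\le T$ such that*
$$\Pi(\theta-tv_y)\ge4^t\,\Pi(\theta)\qquad\text{for all }\theta\in V_y,\ t\in[0,1].$$
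*Let $\rho\le1/100$. If, for $\theta\sim\Pi$, a $\rho$-replicable algorithm outputs a $y$ with $\theta\in V_y$ with probability at least $1/2$, then $\Lambda T\ge1/(62\rho)$.*

*Proof.* Fix the seed, and let $R=\int\sum_yh_y(1-h_y)\,d\Pi$. Define
$$A_y=V_y\cap\{h_y>3/4\},\qquad B_y=\{h_y>1/2\},\qquad C_y=\{1/2<h_y\le3/4\}.$$
The sets $B_y$ are disjoint. So are the sets $C_y$, and on them the disagreement probability is at least $3/8$. Hence $\sum_y\Pi(C_y)\le8R/3$.

Let $J=\lfloor4\Lambda T\rfloor+1$. Walk from $\theta\in A_y$ to $\theta-v_y$ in $J$ equal steps. Each step changes $h_y$ by at most $1/4$. So either the walk ends in $B_y$, or some step lands in $C_y$. Translations preserve Lebesgue measure, and the density assumption gives
$$\Pi(A_y)\le\tfrac14\Pi(B_y)+J\,\Pi(C_y).$$

Outputs with $h_y\le3/4$ have total probability at most $4R$. The probability that the output $y$ satisfies $\theta\in V_y$ is therefore at most $1/4+(8J/3+4)R$. Averaging over seeds gives $1/2\le1/4+(11\Lambda T+7)\rho$, and the claim follows. $\square$

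**The hard distributions.** Let $m\le1/(2\mu)$. Choose elements $1,\dots,m$ and $\lfloor1/\nu\rfloor+1$ further *filler* elements. They fit in $\mathcal X$ because $|\mathcal X|\ge2/\nu$.

For $u\in\mathbb R^m_{\ge0}$ with $\|u\|_2^2\le1/2$, let $D_u$ give mass $u_i^2$ to element $i$ and spread the rest evenly over the fillers. No filler is $\nu$-heavy. The map $u\mapsto\sqrt{1-\|u\|_2^2}$ is $1$-Lipschitz on this set, so
$$\|\sqrt{D_u}-\sqrt{D_{u'}}\|_2^2\le2\|u-u'\|_2^2.\tag{5}$$

*Proof of the lower bound in Theorem 1.* Consider a valid algorithm with $n$ samples.

**One coordinate.** Take $m=1$, and let $u$ move from $(\sqrt\nu-\Delta)_+$ to $\sqrt\mu$, a distance of at most $2\Delta$. At the start, only $\emptyset$ is correct. At the end, $\emptyset$ is incorrect. Lemma 4 with (1) and (5) gives $n=\Omega(\Delta^{-2}\rho^{-2})$.

The affinity of the two endpoint distributions is at least $\max\{1/2,1-4\Delta^2\}\ge e^{-8\Delta^2}$. By (1), $2\beta\ge\frac12e^{-16n\Delta^2}$, so $n=\Omega(\Delta^{-2}\ln(1/\beta))$. If $\mu>1/400$, then $K=O(1)$ and the proof is complete.

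**Many coordinates.** Suppose $\mu\le1/400$, and set
$$m=\Big\lfloor\frac1{2\mu}\Big\rfloor,\qquad k'=\min\Big\{k,\Big\lfloor\frac m{200}\Big\rfloor\Big\},\qquad s=\frac1{2\Delta}\ln\frac m{10k'}.$$
Then $s\Delta\ge\frac12\ln20>\ln4$.

Let the coordinates $\theta_i$ be independent, each equal to $\sqrt\nu-\Delta$ plus an exponential variable of rate $s$. Call the joint density $\Pi$. The input distribution is $D_u$ with $u_i=[\theta_i]_0^{\sqrt\mu}$. By (1) and (5), this family is $\sqrt{2n}$-Lipschitz.

Each $i\in[m]$ is $\mu$-heavy with probability $e^{-2s\Delta}=10k'/m$. By Chebyshev's inequality, at least $k'$ of them are $\mu$-heavy with probability at least $7/8$. In that event a correct list has at least $k'$ elements, all of which lie in $[m]$ and satisfy $\theta_i\ge\sqrt\nu$.

For a list $L\subseteq[m]$ with $|L|\ge k'$, let $L'$ consist of its first $k'$ elements, and put
$$V_L=\{\theta:\theta_i\ge\sqrt\nu\text{ for all }i\in L'\},\qquad v_L=\frac{\ln4}{sk'}\,\mathbf 1_{L'}.$$
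For other lists, put $V_L=\emptyset$ and $v_L=0$. The output $L$ satisfies $\theta\in V_L$ with probability at least $7/8-\beta\ge1/2$.

Subtracting $tv_L$ lowers each coordinate in $L'$ by at most $\Delta$. For $\theta\in V_L$, those coordinates stay in the support of the prior, and the density is multiplied by $4^t$. Lemma 5 applies with $T=\ln4/(s\sqrt{k'})$ and gives
$$n=\Omega\left(\frac{k'\ln^2(m/(10k'))}{\Delta^2\rho^2}\right).$$
We have $\bar k/1600\le k'\le\bar k$ and $m/(10k')\ge\max\{20,1/(40\bar k\mu)\}$. So the numerator is $\Omega(K)$. $\square$

## 5 The Leading Constant

This section proves Theorem 2. We first fix a small $\eta>0$, then a sufficiently small $\nu$, and then let $n\to\infty$. Error terms in $n$ may depend on all the fixed parameters, including the domain. They are uniform over input distributions.

### 5.1 Upper bound

Choose a smooth $G:[0,1]\to\mathbb R$ with $0\le G'\le1$, such that $G=0$ on $[0,\sqrt\nu+\eta\Delta]$ and $G'=1$ on $[\sqrt\nu+2\eta\Delta,1]$. Put
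$$s=\frac{\ln(2/(\eta^2\nu))}{(1-3\eta)\Delta},\qquad W(u)=\eta\nu\,(e^{sG(u)}-1).$$
Then $W(u)\ge1/\eta$ for $u\ge\sqrt\mu-\eta\Delta$. For a distribution $p$, define a law on sets of size at most $k$ by
$$P_p(L)\ \propto\ \prod_{x\in L}W(\sqrt{p_x}).$$
The empty set has weight $1$, and $W$ vanishes near $0$. Hence $P_p$ is a smooth function of $p$.

With probability $\beta'=\beta-(k+1)\eta>0$, decided by the seed, the algorithm outputs $\emptyset$. Otherwise it applies correlated sampling to $P_{\hat p}$, where $\hat p$ is the empirical distribution.

**Correctness.** With probability $1-o(1)$, every $x$ satisfies $|\sqrt{\hat p_x}-\sqrt{p_x}|\le\eta\Delta$. Then sets of positive weight contain only $\nu$-heavy elements. If $|L|<k$ and $L$ omits a $\mu$-heavy element, adding that element multiplies the weight by at least $1/\eta$. Each set arises in this way from at most $k$ smaller sets. So the failure probability is at most $\beta'+k\eta+o(1)\le\beta$.

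**Replicability.** Let $\hat p,\hat p'$ be the empirical distributions of two runs, and write $P=P_p$. For sets $L,L'$, define
$$c^{L,L'}=P(L)\nabla P(L')-P(L')\nabla P(L),$$
with gradients taken in the variables $u_x=\sqrt{p_x}$.

By Taylor's theorem, the term of Lemma 2 for the pair $\{L,L'\}$ equals
$$\Big|\sum_xc_x^{L,L'}\,\frac{\hat p'_x-\hat p_x}{2u_x}\Big|,$$
up to an error of expectation $O(1/n)$. Only elements with $p_x\ge\nu$ contribute to the sum. Its variance is at most $\|c^{L,L'}\|_2^2/(2n)$. By (3), the term has expectation at most $\|c^{L,L'}\|_2/\sqrt{\pi n}+O(1/n)$.

Write $a_x=sG'(u_x)\in[0,s]$, so that $W'(u_x)=a_xW(u_x)+\eta\nu a_x$. The derivative of the normalizing constant cancels in $c^{L,L'}$, which leaves
$$\begin{aligned}c_x^{L,L'}={}&a_xP(L)P(L')\,(\mathbf 1_{x\in L'}-\mathbf 1_{x\in L})\\&+\eta\nu a_x\big(\mathbf 1_{x\in L'}P(L)P(L'\setminus x)-\mathbf 1_{x\in L}P(L')P(L\setminus x)\big).\end{aligned}$$
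The first line has Euclidean norm at most $s\sqrt{2k}\,P(L)P(L')$. The $\ell_1$ norms of the second line, summed over unordered pairs, total at most $\eta\nu\sum_xa_x\le\eta s$. So the disagreement probability is at most
$$(1-\beta')\,\frac{s(\sqrt{k/2}+\eta)}{\sqrt{\pi n}}+O(1/n).$$
Solving for $n$ gives
$$\limsup_{\rho\to0}\rho^2n^*\le(1-\beta')^2s^2(\sqrt{k/2}+\eta)^2/\pi.$$
Letting $\nu\to0$ and then $\eta\to0$ proves the upper bound in Theorem 2.

### 5.2 Lower bound

We use two standard facts about functions of bounded variation on an open box $\Omega$ [AFP00, Theorems 3.23 and 4.17].

* **Compactness.** A uniformly bounded sequence of $C^1$ functions whose gradients are bounded in $L^1$ has a subsequence converging in $L^1$ to a function of bounded variation.
* **Interfaces.** Suppose finitely many indicator functions $\chi_L$ of bounded variation sum to $1$. Then there is a finite measure $\mathcal S$ and, at $\mathcal S$-almost every point, a unit vector $\mathbf n$ and two distinct labels $L^+,L^-$, such that the distributional gradients are $D\chi_L=(\mathbf 1_{L=L^+}-\mathbf 1_{L=L^-})\,\mathbf n\,\mathcal S$.

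Set
$$m=\Big\lfloor\frac\eta{4\mu}\Big\rfloor,\qquad a=(1-\eta)\sqrt\nu,\qquad b=2\sqrt\mu,\qquad s=\frac{(1-\eta)\ln m}{\sqrt\mu-a}.$$
Let $f$ be the density proportional to $e^{-st}$ on $(a,b)$, and let $\Pi=f^{\otimes m}$ on $\Omega=(a,b)^m$. The input is the distribution $D_\theta$ of Section 4. Note that $\|\theta\|_2^2\le\eta$ on $\Omega$.

As $\nu\to0$, we have $\Pr[\theta_i\ge\sqrt\mu]\sim m^{\eta-1}$ and $\zeta:=\Pr[\theta_i\ge\sqrt\nu]\to0$. Take $\nu$ so small that $\zeta\le\eta$ and that at least $k$ elements are $\mu$-heavy with probability at least $1-\eta$.

We may assume that every output is a set of size at most $k$, by replacing any other output with $\emptyset$.

**Lemma 6.** *For each $n$, take any deterministic algorithm with $n$ samples. Let $R_n$ and $Q_n$ be its disagreement and success probabilities, averaged over $\Pi$. With $\lambda=s\sqrt{(1-\eta)k/(2\pi)}$,*
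$$\liminf_{n\to\infty}\big(\sqrt n\,R_n-\lambda(Q_n-2\eta)\big)\ge0.$$

*Proof.* It suffices to consider a subsequence along which $\sqrt nR_n\to R<\infty$ and $Q_n\to Q$, and to show that $R\ge\lambda(Q-2\eta)$.

**Step 1: a gradient bound.** Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$. An event $A$ of probability $h$ satisfies $\mathbb E[Z\mathbf 1_A]\le I(h)$.

For a unit vector $v$, we have $\partial_vh_L=\mathbb E[\mathbf 1_{\text{output}=L}\sum_j\xi_j]$, where $\xi_j$ is $\partial_v\ln D_\theta$ evaluated at the $j$-th sample. These variables have mean zero and are bounded uniformly on $\Omega$. Their variance is
$$4+\frac{4\langle\theta,v\rangle^2}{1-\|\theta\|_2^2}\le\frac4{1-\eta}.$$
By (3), there is a constant $B$ independent of $n$ such that
$$\|\nabla h_L\|_2\le2\sqrt{\frac n{1-\eta}}\;I(h_L)+B.$$

**Step 2: a limiting partition.** Define $\psi(h)=\int_0^ht(1-t)/I(t)\,dt$. This function is strictly increasing. Its derivative is bounded and tends to $0$ at both endpoints. Moreover, $\psi(1)=\int_{\mathbb R}\Phi(1-\Phi)=1/\sqrt\pi$.

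For every $L$, Step 1 and the inequality $2h_L(1-h_L)\le\sum_{L'}h_{L'}(1-h_{L'})$ give
$$\|\nabla\psi(h_L)\|_2\le e_n:=\sqrt{\frac n{1-\eta}}\sum_{L'}h_{L'}(1-h_{L'})+B\sum_{L'}\psi'(h_{L'}).\tag{6}$$

The density $\Pi$ is bounded below on $\Omega$. So $h_L(1-h_L)\to0$ in $L^1$, and the last sum in (6) also tends to $0$ in $L^1$. The functions $e_n$ are thus bounded in $L^1$. Along a subsequence, they converge weakly as measures on $\overline\Omega$ to a measure $\mathcal E$ with
$$\int\Pi\,d\mathcal E=R/\sqrt{1-\eta}.$$

By compactness, we may assume that each $\psi(h_L)$ converges in $L^1$ and almost everywhere. Then $h_L\to\chi_L$, where the $\chi_L$ are indicators of bounded variation that sum to $1$. Passing to the limit in (6) against test vector fields gives $|D\chi_L|\le\sqrt\pi\,\mathcal E$. Apply this on the set where $L^+=L$, for each $L$ in turn, to obtain
$$\mathcal S\le\sqrt\pi\,\mathcal E.$$

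For $i\in[m]$, let $z_i=\sum_{L\ni i}\chi_L$. The two lists at an interface differ in at most $2k$ elements. By Cauchy–Schwarz,
$$\sum_i|D_iz_i|=\Big(\sum_{i\in[m]\cap(L^+\triangle L^-)}|\mathbf n_i|\Big)\mathcal S\le\sqrt{2\pi k}\;\mathcal E.\tag{7}$$

**Step 3: correctness forces interfaces.** Define
$$g(t)=s\int_t^b(\mathbf 1_{u\ge\sqrt\nu}-\zeta)f(u)\,du.$$
Then $g(a)=g(b)=0$ and $0\le g(t)\le s\int_t^bf\le f(t)$. Integrating by parts in coordinate $i$ against $g(\theta_i)\prod_{j\ne i}f(\theta_j)$ gives
$$s\int z_i\,(\mathbf 1_{\theta_i\ge\sqrt\nu}-\zeta)\,d\Pi\le\int\Pi\,d|D_iz_i|.\tag{8}$$

With probability at least $Q_n-\eta$, the output is correct and at least $k$ elements are $\mu$-heavy. The output then consists of $k$ indices with $\theta_i\ge\sqrt\nu$. Also $\sum_iz_i\le k$. So the left sides of (8) sum to at least $sk(Q-2\eta)$. By (7), the right sides sum to at most $R\sqrt{2\pi k/(1-\eta)}$. This gives $R\ge\lambda(Q-2\eta)$. $\square$

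*Proof of the lower bound in Theorem 2.* Lemma 6 holds for every sequence of deterministic algorithms, so its error term is uniform over them. Averaging over seeds shows that every valid algorithm with $n$ samples satisfies
$$\rho\sqrt n\ge\lambda(1-\beta-2\eta)-o(1)\qquad(n\to\infty).$$
An algorithm may ignore extra samples, so we can apply this with $n=\max\{n^*,\lceil1/\rho\rceil\}$. It follows that
$$\liminf_{\rho\to0}\rho^2n^*\ge\lambda^2(1-\beta-2\eta)^2.$$
Finally, $s\Delta/\ln(1/\nu)\to1$ as $\nu\to0$ and then $\eta\to0$. $\square$

## 6 Replicable Online Pricing Lower Bounds

We first hide $\Theta(\log^*M)$ independent coins in one interior point instance, using the random-prefix construction of Bun, Nissim, Stemmer and Vadhan [BNSV15]. We then show that a competitive price must be an interior point. For a distribution $G$, let $\min G$ and $\max G$ be the extremes of its support.

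**Lemma 7.** *Let $\rho\le1/100$, and let $M$ exceed an absolute constant. An algorithm receives $n'$ independent samples. Each comes from an unknown distribution $G$ on $[M]$ with probability $w$, and otherwise from a fixed distribution outside $[M]$. Suppose that, for every $G$, the algorithm is $\rho$-replicable and outputs an integer in $[\min G,\max G]$ with probability at least $0.9$. Then $n'w=\Omega(\rho^{-2}\log^*M)$.*

*Proof.* **Encoding.** For $d\ge42$, let $B=10d+2$, $M_0=1$ and $M_j=B^{M_{j-1}}$. Since $B^x\le2^{2^x}$ for $x\ge B$, we have $\log^*M_d=O(d)$. So we can choose $d=\Omega(\log^*M)$ with $M_d\le M$.

Identify $[M_j]$ with the strings $[B]^{M_{j-1}}$ in lexicographic order. For each $j\in[d]$, draw a secret string $z_j$ of length $M_{j-1}$, with independent uniform digits in $\{2,\dots,B-1\}$.

A sign vector $y\in\{-1,1\}^d$ is encoded as follows. Start with $x_0=1$. The string $x_j$ copies the first $x_{j-1}-1$ digits of $z_j$. Its next digit is $1$ if $y_j=-1$ and $B$ if $y_j=1$. Its remaining digits are $1$. The encoding is $x_d$.

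**Decoding.** Given $\hat x_d\in[M_d]$, proceed for $j=d,\dots,1$. Put $\hat y_j=-1$ if $\hat x_j<z_j$, and $\hat y_j=1$ otherwise. Let $\hat x_{j-1}$ be the first position at which $\hat x_j$ and $z_j$ differ, or the last position if they are equal.

Fix a nonempty subcube $U=\prod_jU_j$ of $\{-1,1\}^d$. Let $T_j$ be the set of values $x_j$ that arise from vectors in $U$. Suppose $\hat x_d$ is computed from encodings of vectors in $U$, with no other access to the secrets. We claim that, outside an event of probability $0.1$,
$$\hat x_d\in[\min T_d,\max T_d]\quad\Longrightarrow\quad\hat y\in U.\tag{9}$$

Let $b_j=\max T_{j-1}$, which depends only on $z_1,\dots,z_{j-1}$. No encoding of a vector in $U$ uses digit $b_j$ of $z_j$. Decoding down to $\hat x_j$ uses only $z_{j+1},\dots,z_d$. So $\hat x_j$ matches that digit with probability at most $1/(B-2)$. By a union bound, with probability at least $0.9$ there is no such match for any $j$. Assume this from now on.

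Suppose $\hat x_j\in[\min T_j,\max T_j]$. All strings in $T_j$ share the first $\min T_{j-1}-1$ digits of $z_j$, so $\hat x_j$ does too. It differs from $z_j$ at position $b_j$. Hence $\hat x_{j-1}\in[\min T_{j-1},\max T_{j-1}]$. If $U_j$ is a single sign, all of $T_j$ lies on the corresponding side of $z_j$, and so does $\hat x_j$. Thus $\hat y_j\in U_j$, and (9) follows by induction.

**Shifting.** For $\theta\in\mathbb R^d$, draw independent signs with
$$\Pr[y_j=1]=\sin^2\big(\tfrac\pi4(1+[\theta_j]_{-1}^1)\big).$$
Let $G$ be the law of their encoding. Run the algorithm, clip its output to $[M_d]$, and decode. With the secrets included in the seed, this is a $\rho$-replicable algorithm whose samples are sign vectors or elements outside $[M]$.

For parameters $\theta$ and $\theta'$, one such sample has affinity at least $1-w\|\theta-\theta'\|_2^2/2$. By (1), the family is $\sqrt{n'w}$-Lipschitz.

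Take $\Pi(\theta)\propto e^{-\|\theta\|_1/10}$. Let $V_y$ consist of those $\theta$ for which at most $d/3$ coordinates have $|\theta_j|<1$, and every other coordinate has sign $y_j$. The first condition fails with probability at most $0.3$, by Markov's inequality. The support of the signs is a subcube, so (9) gives
$$\Pr[\theta\in V_{\hat y}]\ge1-0.3-0.1-0.1=\tfrac12.$$

For $\theta\in V_y$ and $t\in[0,1]$, we have $\|\theta-ty\|_1\le\|\theta\|_1-td/3$. Since $e^{1.4}>4$, Lemma 5 applies with $v_y=42y/d$ and $T=42/\sqrt d$. It gives $n'w=\Omega(d/\rho^2)$. $\square$

*Proof of Theorem 3.* Let $n_0$ be the expression inside the relevant $\Omega(\cdot)$, rounded up. We may assume that the sample complexity $n$ is at most $n_0$. Put $q=1/(100n_0N)$.

The ground set consists of $0$, $1$, $1+\varepsilon$, a large value $H$, and $M-4$ points strictly between $1$ and $1+\varepsilon$. In Parts 2 and 3, take $\varepsilon=1$. Let $G$ be any distribution on the $M-4$ middle points.

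Each instance below has a *twin*, in which mass $q$ moves from $0$ to $H$ for some or all of the values $X_i$. The sample laws of an instance and its twin are within total variation distance $nNq\le0.01$. So with probability at least $0.97$, the output on the original instance is competitive for both.

**Part 1.** The first buyer has each of the values $1$ and $1+\varepsilon$ with probability $1/2-4\varepsilon$, and draws from $G$ with probability $w=8\varepsilon$. All other buyers have value $0$. In the twin, the second buyer has value $H=2/(q\varepsilon)$ with probability $q$.

Let $p$ be the probability that the output pair accepts the first buyer. Competitiveness for both instances implies
$$(1+\varepsilon)p\ge\tfrac12-\varepsilon,\qquad 2+(1-p)qH\ge(\tfrac12-\varepsilon)qH.$$
Hence $|p-1/2|\le2\varepsilon$, which forces $\tau\in[\min G,\max G]$. Round $\tau$ down to the ground set and apply Lemma 7 with $n'=n$. This gives $n=\Omega(\varepsilon^{-1}\rho^{-2}\log^*M)$.

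Next, support the first buyer on $\{1,1+\varepsilon\}$, and move the mass of the higher value from $1/2-4\varepsilon$ to $1/2+4\varepsilon$. The same twin again forces $|p-1/2|\le2\varepsilon$. This requires $\tau\le1$ at the start and $\tau>1$ at the end. By (1), the path is $O(\varepsilon\sqrt n)$-Lipschitz. Lemma 4 gives $n=\Omega(\varepsilon^{-2}\rho^{-2})$.

**Parts 2 and 3.** Each value is drawn from $G$ with probability $w$ and is $0$ otherwise. Take $w=4/(\alpha N)$ for pricing and $w=2\ln(4/\alpha)/N$ for delegation. In both cases $w\le1/2$. In delegation, the agent strictly prefers smaller values. In the twin, every value equals $H=10/(\alpha Nq)$ with probability $q$.

A threshold above $\max G$ earns nothing in the original instance. Consider a threshold below $\min G$ in the twin.

* In pricing, $H$ is taken with probability at most $q\sum_{i\ge0}(1-w)^i=\alpha Nq/4$.
* In delegation, $H$ is taken only if no draw comes from $G$. This has probability at most $Nq(1-w)^{N-1}\le\alpha Nq/4$.

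In both cases the expected value taken is at most $2+\alpha NqH/4=4.5$. However, $\alpha\,\mathbb E\max_iX_i\ge\alpha NqH/2=5$. So a pair that is competitive for both instances has $\tau\in[\min G,\max G]$. Rounding as before and applying Lemma 7 with $n'=nN$ gives both bounds. $\square$

## 7 Conclusion

For constant gap and confidence, replicably listing $k\le1/\mu$ heavy hitters costs $\Theta(k\log^2(e/(k\mu))/(\nu\rho^2))$ samples. This one expression covers both the single heavy hitter of [BBE⁺25] and the classical list problem. We have not determined the leading constant when $k$ grows with $1/\nu$. Our algorithms also couple all candidate lists at once, and it would be useful to attain the same sample bounds in polynomial time for long lists.

## A Further related work

**Algorithms.** Coupling many decisions jointly and bounding their affinity is the idea behind Raz's counterexample to strong parallel repetition [Raz08]. Joint coupling was used for replicable statistical queries in [KVYZ23]. Section 5.1 combines the exponential mechanism [MT07] with correlated sampling, as [HLYY25] do for best-arm selection. The step particular to Section 3 is to charge the instability of each element to its probability of entering the list.

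**Lower bounds.** The connection between replicability and the surface area of partitions is due to [HIK⁺24], who also prove lower bounds for many coins. Choosing a prior under which correct answers are atypical coordinates parallels the private selection bounds of [SU17]. Step 2 of Lemma 6 adapts the Modica–Mortola argument for phase transitions, in the multiphase form of [Bal90]. The $\varepsilon^{-2}\rho^{-2}$ term in Theorem 3 is the usual coin bound, which [PRP26] also prove for quantile calibration.
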